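# A short proof of global convergence of a predictor-corrector smoothing Newton method for generalized complementarity problems with Lipschitz uniform P-pairs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Su and Lu proposed a predictor-corrector smoothing Newton method for the generalized nonlinear complementarity problem. Their main theorem assumes that the two defining maps are continuously differentiable, are Lipschitz continuous and form a uniform P-pair. It states that the iterates are bounded and that their accumulation points solve the problem. We give a short, self-contained proof under the same assumptions. It rests on one estimate: the reformulated map has a Lipschitz inverse on its range, uniformly in the smoothing parameter. This estimate comes from the triangle inequality and replaces both the matrix analysis and the coercivity argument. It also shows that the whole sequence converges and that the problem has exactly one solution.

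**Keywords:** generalized complementarity problem, uniform P-pair, smoothing Newton method, global convergence

## 1 Introduction

Given continuously differentiable maps $f,g:R^n\to R^n$, the generalized nonlinear complementarity problem (GNCP) asks for a point $x\in R^n$ with

$$f(x)\ge 0,\qquad g(x)\ge 0,\qquad f(x)^{\mathrm T}g(x)=0. \tag{1}$$

The choice $g(x)=x$ gives the nonlinear complementarity problem (NCP), and the linear problem (LCP) arises if in addition $f$ is affine.

Smoothing Newton methods replace (1) by equations that are differentiable as long as an auxiliary parameter is positive. Qi, Sun and Zhou [1] treated this parameter as an unknown of the Newton system, and Huang, Han and Chen [2] gave a predictor-corrector method of this type for the NCP. Smoothing methods for the GNCP appear in [3, 4]. Su and Lu [5] adapted the predictor-corrector scheme to the GNCP, using a smoothed $p$-norm Fischer-Burmeister function (see [6, 7] for the unsmoothed functions). Their main result, Theorem 4.5 of [5], says that for a Lipschitz uniform P-pair $(f,g)$ the iterates are bounded and every accumulation point yields a solution of (1).

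The argument in [5] is the only earlier proof of this theorem known to us. It obtains nonsingularity of the Newton matrix from an explicit Jacobian and a result on $P_0$-matrices. Separately, it obtains boundedness from a growth lemma, a smoothed version of that lemma, and a case analysis of unbounded subsequences. Here both facts follow from one inequality, Lemma 2.3. No derivative of the smoothing function is computed, and only elementary calculus and compactness are used.

Several ideas in our proof have earlier sources.

- Estimating a distance in the coordinate selected by the P-property is the method behind the error bounds of Mathias and Pang [8] for the LCP and of Chen and Harker [9] for the NCP. See Kanzow and Fukushima [10] for the generalized problem.
- The constant $2-2^{1/p}$ is known from comparisons of the Fischer-Burmeister function with the minimum function. See Tseng [11] for $p=2$ and [12] for general $p$.
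- Qualitative P-properties of smoothed maps are familiar; see, for example, Lemma 5.8 of [13].
- Our treatment of the line search is a classical continuity argument (compare [14, 1]), and the invariant set $\Omega$ below is that of [2, 5].

Our contribution is to prove the distance estimate between two arbitrary points, uniformly in the smoothing parameter, and to base the whole analysis on it. None of the cited results is assumed.

Section 2 proves the estimate. Section 3 states the algorithm and shows that it is well defined. Section 4 proves convergence, and Section 5 concludes.

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_p$ for the $p$-norm, where $p\in(1,\infty)$ is fixed. For $u\ge0$ and $s,t,x\in R^n$ we put $w=(s,t,x)$ and $z=(u,w)$, and likewise $z^k=(u_k,s^k,t^k,x^k)$. Finally, $U=\{z:u>0\}$ and $e=(1,0,\dots,0)\in R^{3n+1}$.

## 2 Preliminaries

### 2.1 DEFINITION

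The pair $(f,g)$ is a *uniform P-pair* if there is $\rho>0$ such that

$$\max_{1\le i\le n}\,[f_i(x)-f_i(x')]\,[g_i(x)-g_i(x')]\ge\rho\|x-x'\|^2\qquad\text{for all }x,x'\in R^n. \tag{2}$$

Throughout the paper we make the assumption of Theorem 4.5 of [5]:

**(A)** The maps $f$ and $g$ are continuously differentiable, are Lipschitz continuous on $R^n$ with a constant $L>0$, and satisfy (2).

Following [5], define for $u\ge 0$

$$\phi_p(u,a,b)=a+b-\big(|a|^p+|b|^p+u\big)^{1/p},\qquad
H(z)=\begin{pmatrix}u\\ s-f(x)\\ t-g(x)\\ \big(\phi_p(u,s_i,t_i)\big)_{i=1}^n\end{pmatrix}. \tag{3}$$

The map $H$ is continuous. Since $p>1$, it is continuously differentiable on $U$. We set $h(z)=\|H(z)\|$, so that $h(z)\ge u$, and $\kappa=2-2^{1/p}>0$.

### 2.2 LEMMA

*(a) If $u\ge0$, $m\ge0$, $a-a'\ge m$ and $b-b'\ge m$, then $\phi_p(u,a,b)-\phi_p(u,a',b')\ge\kappa m$.*

*(b) $\phi_p(0,a,b)=0$ if and only if $a\ge0$, $b\ge0$ and $ab=0$.*

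**Proof.** (a) Move from $(a',b')$ to $(a,b)$ by adding first $(m,m)$ and then the remainder in each coordinate. The triangle inequality gives

$$\|(a,b,u^{1/p})\|_p\le\|(a',b',u^{1/p})\|_p+2^{1/p}m+(a-a'-m)+(b-b'-m),$$

which rearranges to the claim.

(b) If $\phi_p(0,a,b)=0$, then $a+b=\|(a,b)\|_p\ge\max\{a,b\}$, so $a,b\ge0$. Part (a) with $u=a'=b'=0$ and $m=\min\{a,b\}$ then gives $m=0$. The converse is immediate. ∎

By (b), the zeros of $H$ are exactly the points $(0,f(x),g(x),x)$ for which $x$ solves (1). The next lemma is the main estimate.

### 2.3 LEMMA

*Under (A), there is a constant $C$ such that*

$$\|w-w'\|\le C\,\|H(u,w)-H(u,w')\|\qquad\text{for all }u\ge0\text{ and }w,w'\in R^{3n}. \tag{4}$$

**Proof.** Put $\varepsilon=\|H(u,w)-H(u,w')\|$ and $d=\|x-x'\|$. The two middle blocks of $H$ give

$$\|(s-s')-(f(x)-f(x'))\|\le\varepsilon,\qquad \|(t-t')-(g(x)-g(x'))\|\le\varepsilon. \tag{5}$$

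Hence $\|w-w'\|\le(1+2L)d+2\varepsilon$, and it suffices to bound $d$ by a fixed multiple of $\varepsilon$. We may assume $d>0$.

By (2), for some $i$ the numbers $f_i(x)-f_i(x')$ and $g_i(x)-g_i(x')$ have product at least $\rho d^2$. Each has modulus at most $Ld$. They therefore have the same sign, and each has modulus at least $\rho d/L$. Exchanging $w$ and $w'$ if necessary, we take both to be positive. By (5), both $s_i-s_i'$ and $t_i-t_i'$ are then at least $m:=\rho d/L-\varepsilon$. If $m\ge0$, Lemma 2.2(a) gives

$$\kappa m\le\phi_p(u,s_i,t_i)-\phi_p(u,s_i',t_i')\le\varepsilon.$$

If $m<0$, then $\kappa m\le\varepsilon$ holds trivially. In either case $d\le (L/\rho)(1+1/\kappa)\,\varepsilon$. ∎

## 3 Algorithm

The following is Algorithm 3.1 of [5] in our notation. Any positive value of the predictor exponent $r$ is allowed.

**Algorithm 3.1**

**Step 0. Initialization.** Fix $\delta,\sigma\in(0,1)$, $r>0$ and any $z^0\in U$. Take $\beta>1$ with $h(z^0)\le\beta u_0$. Put $c=\sigma(1-1/\beta)$ and $k=0$.

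**Step 1. Termination.** Stop if $h(z^k)=0$.

**Step 2. Predictor.** If $h(z^k)>1$, put $\hat z^k=z^k$. Otherwise solve

$$H'(z^k)\Delta^k=-H(z^k)+\beta^{-1}h(z^k)^{1+r}e. \tag{6}$$

Put $\hat z^k=z^k+\Delta^k$ if $h(z^k+\Delta^k)\le h(z^k)^{1+r}$, and $\hat z^k=z^k$ if not.

**Step 3. Corrector.** Stop if $h(\hat z^k)=0$. Otherwise, at $z=\hat z^k$, find the direction $N(z)$ from

$$H'(z)N(z)=-H(z)+\beta^{-1}h(z)e, \tag{7}$$

and let $\theta_k$ be the largest $\theta\in\{1,\delta,\delta^2,\dots\}$ with

$$h(z+\theta N(z))\le(1-c\theta)\,h(z). \tag{8}$$

Put $z^{k+1}=\hat z^k+\theta_kN(\hat z^k)$.

**Step 4. Update.** Increase $k$ by one and return to Step 1.

We first show that the linear systems can be solved.

### 3.1 LEMMA

*Under (A), the matrix $H'(z)$ is nonsingular for every $z\in U$.*

**Proof.** Let $H'(z)v=0$. The first row of $H'(z)$ is $e^{\mathrm T}$, so the $u$-component of $v$ is zero. Thus (4) applies to $z+\lambda v$ and $z$, and gives $\lambda\|v\|\le C\|H(z+\lambda v)-H(z)\|=o(\lambda)$ as $\lambda\downarrow0$. Hence $v=0$. ∎

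Consequently (7) defines a continuous map $N$ on $U$. By the first row of (7), for $z\in U$ and $\theta\in[0,1]$ the $u$-component of $z+\theta N(z)$ is

$$(1-\theta)u+\theta h(z)/\beta>0. \tag{9}$$

So all trial points in (8) lie in $U$. The next lemma is used both to show that the line search terminates and to prove convergence.

### 3.2 LEMMA

*Under (A), for each $\bar z\in U$ there is $\tau\in\{1,\delta,\delta^2,\dots\}$ such that (8) holds with $\theta=\tau$ for all $z$ in a neighbourhood of $\bar z$.*

**Proof.** On $U$ we have $h(z)\ge u>0$. Hence $h$ is differentiable there, and (7) gives

$$h'(z)N(z)=\frac{H(z)^{\mathrm T}H'(z)N(z)}{h(z)}=-h(z)+\frac u\beta\le-\Big(1-\frac1\beta\Big)h(z)<-c\,h(z).$$

So (8) holds strictly at $\bar z$ when $\theta$ is a sufficiently small power $\tau$ of $\delta$. With this $\tau$ fixed, both sides of (8) are continuous in $z$, so the inequality persists near $\bar z$. ∎

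Let $\Omega=\{z\in U: h(z)\le\beta u\}$.

### 3.3 THEOREM

*Under (A), Algorithm 3.1 is well defined and generates infinite sequences $\{z^k\}$ and $\{\hat z^k\}$ in $\Omega$, with*

$$h(z^{k+1})\le(1-c\theta_k)\,h(\hat z^k)\le h(\hat z^k)\le h(z^k). \tag{10}$$

**Proof.** We have $z^0\in\Omega$, and no stopping test is met in $\Omega$ because $h>0$ there. Suppose $z^k\in\Omega$.

If (6) is used, then $h(z^k)\le1$. The system is uniquely solvable by Lemma 3.1, and its first row shows that $z^k+\Delta^k$ has $u$-component $h(z^k)^{1+r}/\beta>0$. The acceptance test therefore says precisely that $z^k+\Delta^k\in\Omega$. Also $h(z^k)^{1+r}\le h(z^k)$. So in every case $\hat z^k\in\Omega$ and $h(\hat z^k)\le h(z^k)$.

The corrector step exists by Lemmas 3.1 and 3.2, and (8) completes the proof of (10). Finally, (9) and $\hat z^k\in\Omega$ give $u_{k+1}>0$ and $\beta u_{k+1}\ge h(\hat z^k)\ge h(z^{k+1})$. Thus $z^{k+1}\in\Omega$. ∎

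## 4 Convergence Properties

The following theorem contains Theorem 4.5 of [5].

### 4.1 THEOREM

*Let $f,g:R^n\to R^n$ be continuously differentiable, Lipschitz continuous maps satisfying (2). Then the sequence $\{z^k\}$ generated by Algorithm 3.1 is bounded, and every accumulation point of $\{x^k\}$ solves (1). In fact, (1) has exactly one solution $x^*$, and $z^k\to(0,f(x^*),g(x^*),x^*)$.*

**Proof.** Put $h_0=h(z^0)$. By (10), each point $z=(u,w)$ among the $z^k$ and $\hat z^k$ satisfies $0<u\le h(z)\le h_0$. Taking $w'=0$ in (4) gives

$$\|w\|\le C\Big(h_0+\max_{0\le v\le h_0}\|H(v,0)\|\Big).$$

Hence both sequences are bounded.

By (10), $h(z^k)$ and $h(\hat z^k)$ decrease to a common limit $h_*\ge0$. Suppose that $h_*>0$, and let $\bar z$ be an accumulation point of $\{\hat z^k\}$. Since $\hat z^k\in\Omega$, the $u$-component of $\bar z$ is at least $h_*/\beta$, so $\bar z\in U$. Lemma 3.2 then gives $\tau>0$ with $\theta_k\ge\tau$ for infinitely many $k$. Passing to the limit in (10) along these $k$ yields $h_*\le(1-c\tau)h_*$, a contradiction. Hence $h_*=0$.

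By continuity, every accumulation point of $\{z^k\}$ is a zero of $H$. By (4) with $u=0$, the map $H$ has at most one zero. The bounded sequence $\{z^k\}$ therefore converges, and its limit is the only zero of $H$. By Lemma 2.2(b), this zero is $(0,f(x^*),g(x^*),x^*)$, where $x^*$ is the only solution of (1). ∎

### 4.2 REMARK

Only (A) has been assumed. Solvability of (1), which is Assumption 4.1 of [5], is part of the conclusion. The conditions on $f'$ and $g'$ under which Lemma 3.1 and Theorem 3.2 of [5] show that the algorithm is well defined need not be imposed or verified separately.

## 5 Conclusions

For continuously differentiable, Lipschitz uniform P-pairs, the global convergence of the method of Su and Lu follows from the estimate (4) and a standard line-search argument. Applied to nearby points, (4) makes the Newton systems nonsingular. Applied with $w'=0$, it bounds the iterates. Applied to two zeros of $H$, it gives uniqueness of the solution and hence convergence of the whole sequence.
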